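\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\xI}{x^{\rm I}}
\newcommand{\xF}{x^{\rm F}}
\newcommand{\phase}[1]{\par\smallskip\noindent\underline{\emph{#1}}}

\title{Feature Selection and Feature Memorization with One Recurrent Unit:\\
Short Proofs and a Correction for the Flagged-1-Bit Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Zhu, Mao, Zhang and Long (2019) says that LSTM, GRU and PRU pass the Flagged-1-Bit (F1B) test with a one-dimensional state, and that Vanilla RNN passes with two dimensions but not with one. The last assertion is false as stated: a single $\tanh$ unit with fixed integer parameters passes the test at every length. We prove all the other assertions at full strength, each in a few lines. We also repair the false one. Vanilla RNN needs exactly two dimensions if just one of its bias and its initial state is required to be zero, and no dimension suffices if both are. The gated models need only one dimension in all these cases.
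\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) has one state with which to do two jobs: picking out a relevant input, and holding on to it while irrelevant inputs keep arriving. Zhu et al.\ \cite{zhu} isolate these jobs in the Flagged-1-Bit (F1B) test. A network reads a string of bits, exactly one of which is flagged, and must report the flagged bit at the end. Their main result consists of three claims, which are their Theorems 2, 3 and 4.
\begin{itemize}
\item[(A)] Vanilla RNN cannot pass the test with a state of dimension $1$.
\item[(B)] Vanilla RNN can pass it with a state of dimension $2$.
\item[(C)] Each of the gated models LSTM, GRU and PRU can pass it with a state of dimension $1$.
\end{itemize}

This result cannot be proved in full, because \textbf{claim (A) is false} under the definitions of \cite{zhu}. The flagged bit is $+1$ exactly when some input is both flagged and equal to $+1$. A network therefore only has to remember whether one particular input has occurred, and a single unit can do so.

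The same observation simplifies the proof of (B). The argument in \cite{zhu} recodes the flag, replaces $\tanh$ by a piecewise linear function, and follows two interacting units through four phases. Ours checks three inequalities for one unit and also covers $\tanh$ itself. For (C), the argument in \cite{zhu} tracks means and variances, applies Chebyshev's inequality, and then uses a lemma to pass from small error to zero error. We keep their choice of gates and replace this analysis by the remark that one weight in a weighted average exceeds $1/2$.

We then prove that (A) becomes true if either the bias or the initial state is required to vanish. Table~\ref{tab:summary} collects the results. All proofs are given in full and rely on no result of \cite{zhu} or any other paper.

\begin{table}[ht]
\centering
\caption{Least state dimension at which a model passes the F1B test. The first column is the setting of \cite{zhu}, where the value $2$ is claimed for Vanilla RNN.}
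\label{tab:summary}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Unrestricted & Zero bias & Zero initial state & Both zero\\
\midrule
Vanilla RNN & 1 & 2 & 2 & never passes\\
LSTM, GRU, PRU & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Recurrent Neural Networks}

An RNN of state dimension $K$ starts from $s_0\in\mathbb R^K$ and processes inputs $x_1,x_2,\dots$ by a rule $s_t=F(s_{t-1},x_t)$. A \emph{model} is a parameterized family of such rules. We take the four models exactly as in \cite{zhu}. Below, $\sigma(\xi)=1/(1+e^{-\xi})$, scalar functions act coordinatewise, and $\odot$ is the coordinatewise product.

\medskip\noindent\textbf{Vanilla RNN} (${\cal F}_{\rm RNN}$) \cite{elman} has the rule
\[
s_t=\varphi(Wx_t+Us_{t-1}+b).
\]
In \cite{zhu} this model is defined with $\varphi=\tanh$ and analyzed with $\varphi=g$, where $g(\xi)=\max\{-1,\min\{1,\xi\}\}$. Everything below holds for both choices. Each is continuous, odd and nondecreasing, takes values in $[-1,1]$, and has a derivative that is a nonincreasing function of $|\xi|$ (away from the two corners of $g$). In particular each is concave on $[0,\infty)$. Also $\varphi(1)>3/4$, which for $\tanh$ is the inequality $e^2>7$.

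\medskip\noindent\textbf{LSTM} (${\cal F}_{\rm LSTM}$) \cite{lstm} has the rule
\[
c_t=i_t\odot\widetilde c_t+f_t\odot c_{t-1},\qquad d_t=o_t\odot\tanh(c_t).
\]
Here $i_t=\sigma(W^{\rm i}x_t+U^{\rm i}d_{t-1}+V^{\rm i}c_{t-1}+b^{\rm i})$. The vectors $f_t$, $o_t$ and $\widetilde c_t$ have the same form with their own parameters, except that $\widetilde c_t$ uses $\tanh$ in place of $\sigma$. As in \cite{zhu}, the word ``state'' refers to $c_t$.

\medskip\noindent\textbf{GRU} (${\cal F}_{\rm GRU}$) \cite{gru} has the rule
\[
s_t=z_t\odot\widetilde s_t+(1-z_t)\odot s_{t-1},\qquad
\widetilde s_t=\tanh\big(W^{\widetilde{\rm s}}x_t+U^{\widetilde{\rm s}}(r_t\odot s_{t-1})+b^{\widetilde{\rm s}}\big),
\]
with gates $z_t=\sigma(W^{\rm z}x_t+U^{\rm z}s_{t-1}+b^{\rm z})$ and $r_t=\sigma(W^{\rm r}x_t+U^{\rm r}s_{t-1}+b^{\rm r})$.

\medskip\noindent\textbf{PRU} (${\cal F}_{\rm PRU}$) \cite{pru} is GRU with $r_t$ replaced by the all-ones vector.

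\subsection{Related Works}

Recording a past event in a self-exciting neuron is an old idea, going back to McCulloch and Pitts \cite{mp}. In \cite{bengio}, a $\tanh$ unit with self-weight above $1$ is shown to latch a bit under bounded noise. In \cite[Proposition 4]{kr}, explicit input ranges are given that set, reset or preserve such a latch. The unit in our Theorem~\ref{thm:latch} is an instance of this flip-flop neuron. What we add is the observation that the F1B test asks for nothing more. Simulating a bias by a constant unit, and the oddness of bias-free $\tanh$ networks, both used in Theorem~\ref{thm:two}, are folklore. More recently, \cite{zattra} proves a lower bound for scalar models on a different recall task. It concerns updates that are affine in the state, and so does not apply to Vanilla RNN.

We know of no later proof or correction of (A)--(C). The detailed proofs of \cite{zhu} are deferred to a supplement that we have not seen, so our comparisons refer to the arguments described in its main text.

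\section{Flagged-1-Bit Test}

The following two definitions restate those of \cite{zhu}.

\begin{defn}[F1B Process]
An input is a vector $x=(\xI,\xF)\in\{\pm1\}^2$, made of an information bit and a flag bit. It is flagged if $\xF=+1$. A path of length $n$ is a sequence $x_1,\dots,x_n$ with exactly one flagged input, say $x_L$. The path is positive or negative according to the sign of its label $\xI_L$. The process $F1B(n)$ is the uniform distribution on these paths.
\end{defn}

A linear classifier $(\beta,\gamma)$ outputs $+1$ on a state $s$ if $\beta^{\rm T}s+\gamma\ge0$, and $-1$ otherwise.

\begin{defn}[F1B Test]
A model passes the test at state dimension $K$ if, for each $n\ge1$, one can choose its parameters, its initial state and a linear classifier so that classifying the final state recovers the label with error probability zero under $F1B(n)$.
\end{defn}

Every path has positive probability, so zero error just means correctness on every path. Note that both the bias and the initial state may be chosen freely. The construction for (B) in \cite{zhu} takes both to be nonzero. We will also consider two restrictions: \emph{zero bias}, where all bias vectors must vanish, and \emph{zero initial state}.

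\section{Theoretical Analysis}

We begin with Theorem 1 of \cite{zhu}, which is proved by padding, as it is there.

\begin{thm}\label{thm:pad}
Each of the four models, once it passes the test at dimension $K$, passes at every larger dimension. This remains true under either or both restrictions.
\end{thm}

\begin{proof}
Pad all matrices, biases, initial vectors and $\beta$ with zeros. The first $K$ coordinates evolve as before, and the classifier ignores the others.
\end{proof}

\subsection{Vanilla RNN}

\begin{thm}\label{thm:latch}
${\cal F}_{\rm RNN}$ passes the F1B test at $K=1$, and hence at every $K$, with parameters that do not depend on $n$. Thus {\rm(B)} is true and {\rm(A)} is false.
\end{thm}

\begin{thm}\label{thm:lower}
If a Vanilla RNN with $K=1$ and a linear classifier make no error on $F1B(3)$, then $b\,s_0<0$. Thus {\rm(A)} is true under either restriction.
\end{thm}

\begin{thm}\label{thm:two}
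Under either restriction alone, ${\cal F}_{\rm RNN}$ passes the test at $K=2$. Under both together, it fails at every $K$.
\end{thm}

\begin{proof}[\bf Proof of Theorem~\ref{thm:latch}]
Call the input $(+1,+1)$ the \emph{trigger}. A path is positive exactly when it contains the trigger. Take
\begin{equation}\label{eq:latch}
s_t=\varphi\big(4s_{t-1}+2(\xI_t+\xF_t)+2\big),\qquad s_0=-1 .
\end{equation}
All states lie in $[-1,1]$. We bound the argument of $\varphi$ in three situations.

\phase{Noise Suppression:} If $s_{t-1}\le-3/4$ and $x_t$ is not the trigger, the argument is at most $-3+0+2=-1$. So $s_t\le-3/4$.

\phase{Feature Loading:} If $x_t$ is the trigger, the argument is at least $-4+4+2=2$. So $s_t\ge3/4$.

\phase{Feature Memorization:} If $s_{t-1}\ge3/4$, the argument is at least $3-4+2=1$ for every input. So $s_t\ge3/4$.

\smallskip
Hence $s_n\ge3/4$ on positive paths and $s_n\le-3/4$ on negative ones, and the classifier $(\beta,\gamma)=(1,0)$ never errs. Theorem~\ref{thm:pad} gives the larger dimensions.
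\end{proof}

For $\varphi=g$, the activation with which (A) is argued in \cite{zhu}, the state of \eqref{eq:latch} is always $\pm1$. The counterexample can then be read off from Table~\ref{tab:latch}.

\begin{table}[ht]
\centering
\caption{The argument of $\varphi$ in \eqref{eq:latch}. For $\varphi=g$, the next state is the sign of the entry.}
\label{tab:latch}
\medskip
\begin{tabular}{ccccc}
\toprule
$(\xI_t,\xF_t)$ & $(-1,-1)$ & $(+1,-1)$ & $(-1,+1)$ & $(+1,+1)$\\
\midrule
$s_{t-1}=-1$ & $-6$ & $-2$ & $-2$ & $2$\\
$s_{t-1}=+1$ & $2$ & $6$ & $6$ & $10$\\
\bottomrule
\end{tabular}
\end{table}

The remaining two proofs of this subsection serve only to repair (A). Neither (B) nor (C) depends on them.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Call $Wx$ the \emph{drive} of the input $x$. Let $p$ and $q$ be the drives of the two unflagged inputs, with $|q|\le|p|$. The flagged inputs are the negatives of the unflagged ones, so their drives are $-p$ and $-q$. Since $\varphi$ is odd, negating $W$, $b$, $s_0$ and $\beta$ changes neither the output nor $b\,s_0$. We may therefore assume $p\ge\rho:=|q|$.

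We name inputs by their drives. The symbols $\rho,-\rho$ denote the inputs $q,-q$ in the appropriate order, so exactly one of them is flagged. Call a path \emph{low} if its flagged input is $-p$, and \emph{high} if it is $-q$. These are the two classes to be separated. Put
\[
\psi=U\varphi,\qquad h(\xi)=\psi(\xi)-\xi,\qquad y=Us_0+b .
\]
We will show that $U>0$, $y>0$ and $b<0$. Then $s_0=(y-b)/U>0$, which proves the theorem.

\phase{Step 1: $U>0$.} The path $(\delta_1,\delta_2,\delta_3)$ ends in the state $\varphi(T+b)$, where
\[
T(\delta_1,\delta_2,\delta_3)=\psi\big(\psi(y+\delta_1)+\delta_2+b\big)+\delta_3 .
\]
The output is a monotone function of $T$, so the values of $T$ on one class lie strictly below those on the other. Since $T(p,p,-p)\le T(p,p,-q)$, the order is
\begin{equation}\label{eq:order}
T(\text{any low path})<T(\text{any high path}).
\end{equation}
If $U\le0$, then $\psi$ is nonincreasing and $T(p,-p,p)\ge T(p,-q,p)$, contrary to \eqref{eq:order}. So $U>0$. It follows that $\psi$ is nondecreasing and that the odd function $h$ is concave on $[0,\infty)$. In particular,
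\begin{equation}\label{eq:nodip}
h(\xi_2)\ge\min\{h(\xi_1),h(\xi_3)\}\qquad\text{whenever }0\le\xi_1\le\xi_2\le\xi_3 .
\end{equation}

\phase{Step 2: $y>0$.} The path $(\delta,-\delta,p)$ is low for $\delta=\pm p$ and high for $\delta=\pm\rho$, and
\[
T(\delta,-\delta,p)=\psi\big(h(y+\delta)+y+b\big)+p .
\]
As $\psi$ is nondecreasing, \eqref{eq:order} gives
\begin{equation}\label{eq:twostep}
\max\{h(y+p),h(y-p)\}<\min\{h(y+\rho),h(y-\rho)\}.
\end{equation}
Suppose $y\le0$. For $\delta\ge0$ we have $|y+\delta|\le|y-\delta|$. So the continuous function $H(\delta)=h(y+\delta)+h(y-\delta)$ has derivative $\psi'(y+\delta)-\psi'(y-\delta)\ge0$ at all but finitely many $\delta\geq 0$. Then $H(p)\ge H(\rho)$, contrary to \eqref{eq:twostep}.

\phase{Step 3: $b<0$.} Suppose $b\ge0$, and put
\[
u=b+\max\{\psi(y+p)-p,\ \psi(y-p)+p\},\qquad v=b+\psi(y+p)+\rho .
\]
The two entries of the maximum add up to $\psi(p+y)-\psi(p-y)\ge0$, so $u\ge0$. One of the low paths $(p,-p,p)$ and $(-p,p,p)$ has $T=\psi(u)+p$, and the high path $(p,\rho,-\rho)$ has $T=\psi(v)-\rho$. By \eqref{eq:order} and the definitions of $u$ and $v$,
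\begin{equation}\label{eq:expand}
\psi(v)-\psi(u)>p+\rho\ge v-u .
\end{equation}
Thus $u<v$ and $h(u)<h(v)$. Applying \eqref{eq:nodip} to $\xi\le u\le v$ now gives
\begin{equation}\label{eq:rise}
h(\xi)\le h(u)<h(v)\qquad\text{for all }\xi\in[0,u].
\end{equation}
Taking $\xi=0$ shows $0\le h(u)<h(v)$. Hence $h\ge0$ on $[0,v]$ by \eqref{eq:nodip}, and $h\le0$ on $[-v,0]$ by oddness.

We next locate $y+p$ and $y-\rho$. Using in turn the definition of $u$ with $b\ge0$, the bound $h(u)\ge0$, and \eqref{eq:expand}, we get
\[
\psi(y+p)\le u+p\le\psi(u)+p<\psi(v).
\]
So $0<y+p<v$, and therefore $h(y+p)\ge0$. This has two consequences. First, $u\ge b+y+h(y+p)\ge y-\rho$. Second, $h(y-\rho)>0$ by \eqref{eq:twostep}. Since $y-\rho>-p>-v$ and $h\le 0$ on $[-v,0]$, this forces $y-\rho>0$.

Thus $y-\rho\in[0,u]$, and \eqref{eq:twostep} and \eqref{eq:rise} yield
\[
h(y+p)<h(y-\rho)<h(v).
\]
As $0<y-\rho\le y+p<v$, this contradicts \eqref{eq:nodip}.
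\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
Write $s_t=(s^1_t,s^2_t)$ and $\kappa=\varphi(1)$. In the first two cases we make $s^1_t$ equal to the state of \eqref{eq:latch} for all $t\ge1$, and classify by its sign.

\phase{Zero Bias:} Start from $s_0=(-1,\kappa)$ and let
\[
s^1_t=\varphi\big(4s^1_{t-1}+2(\xI_t+\xF_t)+2s^2_{t-1}/\kappa\big),\qquad s^2_t=\varphi(s^2_{t-1}/\kappa).
\]
Then $s^2_t=\kappa$ for all $t$, and the first equation is \eqref{eq:latch}.

\phase{Zero Initial State:} Start from $s_0=(0,0)$ and let
\[
s^1_t=\varphi\big(4s^1_{t-1}+2(\xI_t+\xF_t)+4s^2_{t-1}/\kappa-2\big),\qquad s^2_t=\varphi(1).
\]
Then $s^1_1=\varphi(2(\xI_1+\xF_1)-2)$, as in \eqref{eq:latch}. For $t\ge2$ we have $s^2_{t-1}=\kappa$, and the two recursions coincide.

\phase{Both Restrictions:} Let $K$ be arbitrary, with $b=0$ and $s_0=0$. Negating all inputs then negates the final state. The path $((+1,+1),(-1,-1))$ and its negation are both positive paths of length $2$. If their final states are $\pm s$, correctness requires $\pm\beta^{\rm T}s+\gamma\ge0$, so $\gamma\ge0$. The path $((-1,+1),(+1,-1))$ and its negation are both negative, which in the same way requires $\gamma<0$. No classifier does both.
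\end{proof}

\subsection{Gated RNN Models}

\begin{thm}\label{thm:gated}
Each of ${\cal F}_{\rm LSTM}$, ${\cal F}_{\rm GRU}$ and ${\cal F}_{\rm PRU}$ passes the F1B test at $K=1$, even under both restrictions. Thus {\rm(C)} is true.
\end{thm}

\begin{proof}
As in the GRU construction of \cite{zhu}, we let the flag operate the gate. Put $a=\ln(2n)$, so that $A:=\sigma(a)=1-\frac1{2n+1}$. For GRU and PRU take $W^{\rm z}=[0,a]$ and $W^{\widetilde{\rm s}}=[1,0]$. For LSTM take $W^{\rm i}=[0,a]$, $W^{\rm f}=[0,-a]$ and $W^{\widetilde{\rm c}}=[1,0]$. Set all other parameters and all initial values to zero. Since $\sigma(-\xi)=1-\sigma(\xi)$, the state of each model obeys
\[
s_t=(1-z_t)s_{t-1}+z_t\tanh(1)\,\xI_t,\qquad z_L=A,\qquad z_t=1-A\ \text{ for }t\ne L .
\]
Hence $s_n=\tanh(1)\sum_{t=1}^n w_t\xI_t$, where $w_t=z_t\prod_{k=t+1}^n(1-z_k)$. These weights are nonnegative, and their sum telescopes to $1-\prod_{k=1}^n(1-z_k)\le1$. By Bernoulli's inequality,
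\[
w_L=A^{n-L+1}\ge A^n\ge1-\frac n{2n+1}>\frac12 .
\]
The flagged bit thus outweighs all the others together, and $s_n$ has the sign of $\xI_L$ on every path.
\end{proof}

\section{The Experiments Revisited}

We ran no experiments, but our results bear on those in \cite{zhu}. The informal argument given there for (A) sets $b=0$, and the one-dimensional Vanilla RNN simulations displayed there list only $U$ and $W$ as parameters. By Theorem~\ref{thm:lower}, every network with $b=0$ errs already at length $3$. The range of the unsuccessful parameter search reported in \cite{zhu} is not specified in its main text. A search that fixed either $b=0$ or $s_0=0$ would have excluded \eqref{eq:latch}.

\section{Concluding Remarks}

The positive results on the F1B test rest on two elementary facts. A self-exciting unit remembers that its trigger has occurred, and a weighted average of signs follows any term that has more than half of the weight.

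As originally defined, the test does not separate gated models from Vanilla RNN. It does so once the bias or the initial state is fixed at zero. Even then, the second dimension need not select or memorize anything, since in Theorem~\ref{thm:two} it never reads the input. The zero-bias separation also depends on how the flag is coded. With the flag written as $(\xF+1)/2\in\{0,1\}$, the constant in \eqref{eq:latch} is absorbed into the flag weight, and one bias-free unit passes the test.

\begin{thebibliography}{9}

\bibitem{bengio}
Y.~Bengio, P.~Simard and P.~Frasconi.
Learning long-term dependencies with gradient descent is difficult.
\emph{IEEE Transactions on Neural Networks}, 5(2):157--166, 1994.

\bibitem{gru}
K.~Cho, B.~van Merri\"enboer, D.~Bahdanau and Y.~Bengio.
On the properties of neural machine translation: Encoder--decoder approaches.
In \emph{SSST-8}, 2014.

\bibitem{elman}
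J.~L.~Elman.
Finding structure in time.
\emph{Cognitive Science}, 14(2):179--211, 1990.

\bibitem{lstm}
S.~Hochreiter and J.~Schmidhuber.
Long short-term memory.
\emph{Neural Computation}, 9(8):1735--1780, 1997.

\bibitem{kr}
N.~A.~Knorozova and A.~Ronca.
On the expressivity of recurrent neural cascades.
In \emph{AAAI}, 2024. arXiv:2312.09048.

\bibitem{pru}
D.~Long, R.~Zhang and Y.~Mao.
Prototypical recurrent unit.
arXiv preprint, 2016.

\bibitem{mp}
W.~S.~McCulloch and W.~Pitts.
A logical calculus of the ideas immanent in nervous activity.
\emph{Bulletin of Mathematical Biophysics}, 5:115--133, 1943.

\bibitem{zattra}
R.~Zattra, G.~Baggio, L.~De Marchi, A.~Ferrante, F.~Ticozzi, M.~Del Pr\`a and A.~Orvieto.
Where should a gate look? Input vs.\ state gating in diagonal state space models.
arXiv:2611.11336, 2026.

\bibitem{zhu}
B.~Zhu, Y.~Mao, R.~Zhang and D.~Long.
Understanding feature selection and feature memorization in recurrent neural networks.
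arXiv:1903.00906, 2019.

\end{thebibliography}
\end{document}
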